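\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\operatorname{\mathbb E}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\DC{\operatorname{dcov}_\alpha}
\newcommand\xDC{\operatorname{dcov}_\alpha^{*}}
\newcommand\hDC{\operatorname{dcov}_\alpha^{\wedge}}
\newcommand\tDC{\operatorname{dcov}_\alpha^{\sim}}
\newcommand\HDC{\operatorname{dcov}_\alpha^{\mathsf H}}
\newcommand\cH{\mathcal H}
\newcommand\hX{\widehat X}
\newcommand\hY{\widehat Y}
\newcommand\tX{\widetilde X}
\newcommand\tY{\widetilde Y}
\newcommand\ii{\mathrm i}
\newcommand\dd{\,\mathrm d}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[1]{\langle#1\rangle}

\title{On distance covariance and independence in Hilbert spaces}
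\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $0<\alpha<2$, two random variables in separable Hilbert spaces are
independent exactly when their $\alpha$-distance covariance vanishes.
Janson (2019), extending work of Lyons and of Dehling et al., proved this for
four definitions of distance covariance. One of them assumes moments of order
$2\alpha$, two assume moments of order $\alpha$, and one assumes no moments.

We give a short self-contained proof under the same assumptions. The main step
is an exponential tilt of the Gaussian measure in the last definition, which
leads directly to the ordinary characteristic function. The agreement of the
four definitions follows from Fubini's theorem and a cyclic symmetry.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Sz\'ekely, Rizzo and Bakirov \cite{SRB} introduced \emph{distance covariance}
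in order to detect every kind of dependence between two random vectors.
Lyons \cite{Lyons} carried the notion over to metric spaces, and
Janson \cite{Janson} compared its various definitions and the moments that they
require. We are concerned here with the Hilbert space theorem of \cite{Janson}.

Let $\cH$ and $\cH'$ be separable real Hilbert spaces, of finite or infinite
dimension, and let $0<\alpha<2$. Let $(X,Y)$ be a random variable in
$\cH\times\cH'$, with independent copies $(X_i,Y_i)$, and put
\[
 a_{ij}:=\norm{X_i-X_j}^\alpha,\qquad b_{ij}:=\norm{Y_i-Y_j}^\alpha .
\]
The following are Definitions 1.1--1.3 and 6.1 of \cite{Janson}.

\begin{definition}\label{D1}
If $\E\norm X^{2\alpha}$ and $\E\norm Y^{2\alpha}$ are finite, let
\begin{equation}\label{d1}
 \xDC(X,Y):=\E[a_{12}b_{12}]+\E[a_{12}]\E[b_{12}]-2\E[a_{12}b_{13}].
\end{equation}
\end{definition}

\begin{definition}\label{D2}
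If $\E\norm X^{\alpha}$ and $\E\norm Y^{\alpha}$ are finite, let
\begin{equation}\label{d2}
 \hDC(X,Y):=\tfrac14\E[\hX\hY],
\end{equation}
where $\hX:=a_{12}-a_{23}+a_{34}-a_{41}$ and
$\hY:=b_{12}-b_{23}+b_{34}-b_{41}$.
\end{definition}

\begin{definition}\label{D3}
If $\E\norm X^{\alpha}$ and $\E\norm Y^{\alpha}$ are finite, let
\begin{equation}\label{d3}
 \tDC(X,Y):=\E[\tX\tY],
\end{equation}
where $\tX:=\E(\hX\mid X_1,X_2)$ and $\tY:=\E(\hY\mid Y_1,Y_2)$.
\end{definition}

For the last definition, choose orthonormal bases $(e_j)$ of $\cH$ and $(e'_j)$
of $\cH'$. Let $\xi=(\xi_j)$ and $\eta=(\eta_j)$ consist of standard normal
variables, independent of each other and of $(X,Y)$. Write
$\xi\cdot x:=\sum_j\xi_j\ip{x,e_j}$ and $\eta\cdot y:=\sum_j\eta_j\ip{y,e'_j}$.

\begin{definition}\label{D4}
Let $c_\alpha:=\alpha2^{\alpha/2}/\Gamma(1-\alpha/2)$. For arbitrary $(X,Y)$,
let
\begin{equation}\label{d4}
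 \HDC(X,Y):=c_\alpha^2\int_0^\infty\!\!\int_0^\infty
 \E\bigl|\Cov\bigl(e^{\ii r\xi\cdot X},e^{\ii s\eta\cdot Y}\bigm|\xi,\eta\bigr)\bigr|^2
 \frac{\mathrm dr\dd s}{(rs)^{1+\alpha}},
\end{equation}
where the value $+\infty$ is allowed.
\end{definition}

Our purpose is a simple proof of \cite[Theorem 6.6]{Janson}, restated below as
Theorem~\ref{TH}. It says that with each of the four definitions, under the
moment condition belonging to it,
\begin{equation}\label{iff}
 \DC(X,Y)=0\iff X\text{ and }Y\text{ are independent}.
\end{equation}
In finite dimension this goes back to \cite{SRB}. In infinite dimension the case
$\alpha=1$ is due to Lyons \cite{Lyons}, and the range $0<\alpha<2$ was first
treated by Dehling et al.\ \cite[Theorem 4.2]{DMMST}, for a class of processes
in $L^2[0,1]$.

The obstacle in infinite dimension is that $\xi$ is a.s.\ not the coordinate
sequence of a vector in $\cH$. Thus the vanishing of \eqref{d4} says nothing
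immediate about the characteristic function of $(X,Y)$. Dehling et al.\ make a
Cameron--Martin shift of the Gaussian noise, and then remove the noise by
conditioning on a sequence of events on which it is small. Janson splits off
finitely many coordinates and shows that the effect of the others is small with
positive probability \cite[Section 5]{Janson}. Lyons, too, uses a
finite-dimensional approximation.

We keep the shift from \cite{DMMST}, but we simply integrate the noise out.
Under a measure equivalent to the law of $\xi$, the sequence $r\xi$ is
distributed as $t+r\xi$, where $t$ is any prescribed vector in $\cH$. The
average of $e^{\ii r\xi\cdot x}$ is then $e^{\ii\ip{t,x}-r^2\norm x^2/2}$.
Since \eqref{d4} involves all scales, we may let $r\to0$, and the characteristic
function appears.

The shortest alternative for this step that we know of uses the later theorem
that the Gaussian kernel separates probability measures on a separable Hilbert
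space \cite{Guella1,WD,ZGD}; see \cite{Guella2,HJ} for its use with energy
distances. The short proof of that theorem by Ziegel, Ginsbourger and D\"umbgen
\cite[Theorem 3.1]{ZGD} embeds a signed measure in a reproducing kernel Hilbert
space, reweights its two parts by $e^{-\norm x^2/2}$, and applies the uniqueness
theorem for moment generating functions. The same Gaussian weight occurs in our
proof. However, we need neither reproducing kernels nor signed measures, and the
only uniqueness theorem we use is the one for characteristic functions.

It must also be shown that the four definitions agree. In \cite{Janson} this
rests on estimates of $\hX$ in several cases, a truncation with uniform
integrability, and a regularization of \eqref{d4}; see Lemmas 3.2--3.4 and
Theorems 3.5 and 6.4 there. We observe that $\hX$ is an inner product of two
independent random functions, after which Fubini's theorem applies as it stands.
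This is a concrete form of the embedding argument of Lyons
\cite[Proposition 3.7]{Lyons}, which was extended to semimetrics in \cite{SSGF}.
For $\alpha=1$, essentially the same embedding is mentioned in
\cite[Remark 5.4]{Janson}.

Section~\ref{S:not} records two standard integrals. Section~\ref{S:agree} shows
that the definitions agree, and Section~\ref{S:ind} proves \eqref{iff}. These
proofs use only textbook measure theory and probability.
Section~\ref{S:beyond}, which is not needed for \eqref{iff}, shows that the
moment condition in Definition~\ref{D2} may be replaced by $\E|\hX\hY|<\infty$.

\section{Some notation}\label{S:not}

For complex random variables, $\Cov(U,V):=\E[UV]-\E U\E V$, without conjugation.

Let $\gamma$ and $\gamma'$ be the laws of $\xi$ and $\eta$. From now on $\xi$
and $\eta$ are variables of integration, and $\E$ and $\Cov$ refer only to
$(X,Y)$ and its copies. For each $x$, the series $\xi\cdot x$ converges
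$\gamma$-a.e. We give it the value $0$ where it diverges, which makes it jointly
measurable in $(\xi,x)$. Under $\gamma$, the variables $\xi\cdot t$ and
$\xi\cdot x$ are centred and jointly normal with covariance $\ip{t,x}$, so
\begin{equation}\label{gauss}
 \int e^{\xi\cdot t+\ii\xi\cdot x}\dd\gamma(\xi)
 =e^{\norm t^2/2+\ii\ip{t,x}-\norm x^2/2},\qquad t,x\in\cH .
\end{equation}
Scaling and an integration by parts give, for $v\ge0$,
\begin{equation}\label{power}
 c_\alpha\int_0^\infty\bigl(1-e^{-r^2v^2/2}\bigr)\frac{\mathrm dr}{r^{1+\alpha}}
 =\frac{c_\alpha v^\alpha}{\alpha}\int_0^\infty r^{1-\alpha}e^{-r^2/2}\dd r
 =v^\alpha .
\end{equation}

For $r,s>0$, define functions and $\sigma$-finite measures by
\begin{align*}
 f_x(r,\xi)&:=e^{\ii r\xi\cdot x},&
 \mathrm d\rho(r,\xi)&:=c_\alpha r^{-1-\alpha}\dd r\dd\gamma(\xi),\\
 g_y(s,\eta)&:=e^{\ii s\eta\cdot y},&
 \mathrm d\rho'(s,\eta)&:=c_\alpha s^{-1-\alpha}\dd s\dd\gamma'(\eta),
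\end{align*}
and let $\Delta(r,\xi,s,\eta):=\Cov\bigl(f_X(r,\xi),g_Y(s,\eta)\bigr)$.
Then \eqref{d4} reads
\begin{equation}\label{delta}
 \HDC(X,Y)=\iint|\Delta|^2\dd\rho\dd\rho'.
\end{equation}

\section{Existence and agreement}\label{S:agree}

We first write the alternating sum in Definition~\ref{D2} as an inner product.

\begin{lemma}\label{L1}
Let $x_1,\dots,x_4\in\cH$ and $d_{ij}:=\norm{x_i-x_j}$. Then
\begin{align}
 \int|f_{x_1}-f_{x_3}|^2\dd\rho&=2d_{13}^\alpha,\label{l1a}\\
 \int(f_{x_1}-f_{x_3})\overline{(f_{x_4}-f_{x_2})}\dd\rho
 &=d_{12}^\alpha-d_{23}^\alpha+d_{34}^\alpha-d_{41}^\alpha.\label{l1b}
\end{align}
\end{lemma}

\begin{proof}
Fix $r$ and let $k_{ij}:=1-e^{-r^2d_{ij}^2/2}$. By \eqref{gauss} with $t=0$, we
have $\int f_{x_i}\overline{f_{x_j}}\dd\gamma=1-k_{ij}$. Hence the
$\gamma$-integrals of the two integrands are $2k_{13}$ and
$k_{12}-k_{23}+k_{34}-k_{41}$. Now integrate over $r$, using \eqref{power}.
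Iterated integration is allowed in \eqref{l1a} because the integrand is
non-negative, and then in \eqref{l1b} because both factors are in $L^2(\rho)$.
\end{proof}

\begin{theorem}\label{T1}
If\/ $\E\norm X^\alpha$ and $\E\norm Y^\alpha$ are finite, then the expectations
in \eqref{d2} and \eqref{d3} exist, and
\[
 \HDC(X,Y)=\hDC(X,Y)=\tDC(X,Y)<\infty .
\]
If\/ $\E\norm X^{2\alpha}$ and $\E\norm Y^{2\alpha}$ are finite, this value also
equals $\xDC(X,Y)$.
\end{theorem}

\begin{proof}
The $a_{ij}$ and $b_{ij}$ are integrable by the triangle inequality.
Lemma~\ref{L1} and the Cauchy--Schwarz inequality give
$\hX^2\le4a_{13}a_{24}$, and $a_{13}$ and $a_{24}$ are independent. Thus $\hX$
and its conditional expectation $\tX$ are square integrable, and so are $\hY$
and $\tY$. Hence \eqref{d2} and \eqref{d3} exist and are finite.

\smallskip\noindent\emph{Step 1: Definitions \ref{D2} and \ref{D4}.}
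Consider the random functions of $(r,\xi,s,\eta)$
\begin{equation}\label{Z}
 Z:=(f_{X_1}-f_{X_3})(g_{Y_1}-g_{Y_3}),\qquad
 Z':=(f_{X_4}-f_{X_2})(g_{Y_4}-g_{Y_2}).
\end{equation}
They are independent and identically distributed, and $\E Z=2\Delta$ at every
point. By \eqref{l1a}, the norm of $Z$ in $L^2(\rho\times\rho')$ is
$\norm Z=2(a_{13}b_{13})^{1/2}\le a_{13}+b_{13}$. Therefore
\[
 \E\iint|ZZ'|\dd\rho\dd\rho'\le\bigl(\E\norm Z\bigr)^2<\infty .
\]
Fubini's theorem thus applies, and \eqref{delta} and \eqref{l1b} yield
\begin{equation}\label{fubini}
 4\HDC(X,Y)=\iint\E\bigl[Z\overline{Z'}\bigr]\dd\rho\dd\rho'
 =\E\iint Z\overline{Z'}\dd\rho\dd\rho'=\E[\hX\hY].
\end{equation}

\smallskip\noindent\emph{Step 2: Definitions \ref{D1}--\ref{D3}.}
Let $h$ be any function such that $h(X_1,X_2)\in L^2$ and
\begin{equation}\label{h}
 \hX=h(X_1,X_2)-h(X_2,X_3)+h(X_3,X_4)-h(X_4,X_1).
\end{equation}
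A cyclic shift of the four pairs $(X_i,Y_i)$ preserves their joint law and
changes the sign of $\hY$. Hence the four signed terms in \eqref{h} contribute
equally to $\E[\hX\hY]$, so
\begin{equation}\label{cyc}
 \hDC(X,Y)=\E\bigl[h(X_1,X_2)\hY\bigr].
\end{equation}

First let $m(x):=\E\norm{x-X}^\alpha$ and take
\[
 h(x,x'):=\norm{x-x'}^\alpha-m(x)-m(x')+\E a_{12}.
\]
Then $h(X_1,X_2)=\tX\in L^2$, and \eqref{h} holds because the added terms
cancel. Since $\E(\hY\mid X_1,Y_1,X_2,Y_2)=\tY$, the right-hand side of
\eqref{cyc} equals $\E[\tX\tY]$.

If the moments of order $2\alpha$ are finite, then all $a_{ij},b_{ij}\in L^2$,
and we may instead take $h(x,x'):=\norm{x-x'}^\alpha$. The right-hand side of
\eqref{cyc} becomes $\E[a_{12}(b_{12}-b_{23}+b_{34}-b_{41})]$. This equals
\eqref{d1}, because $a_{12}$ and $b_{34}$ are independent and, by symmetry,
$\E[a_{12}b_{23}]=\E[a_{12}b_{41}]=\E[a_{12}b_{13}]$.
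\end{proof}

\begin{remark}
The decomposition \eqref{h} with $h(X_1,X_2)=\tX$ is used for a similar purpose
in \cite[Lemma 8.10 and Theorem 9.12]{Janson}, in the study of variables that
fail the moment conditions.
\end{remark}

\begin{remark}
Step 2 works in any separable metric spaces and for any $\alpha>0$, provided the
moments of order $\alpha$ are finite and $\hX,\hY\in L^2$. Moments of order
$\alpha^*:=\max(\alpha,2\alpha-2)$ suffice for this. Indeed, fix a point $o$ and
let
\[
 h(x,x'):=d(x,x')^\alpha-d(x,o)^\alpha-d(x',o)^\alpha,
\]
which satisfies \eqref{h}. Let $p\ge q$ be the distances from $o$ to the two
points, where we may assume $p>0$. We have $|d(x,x')-p|\le q$, and
$|z^\alpha-1|\le C|z-1|$ on $[0,2]$ for some $C=C(\alpha)$. Hence
\[
 |h(x,x')|\le Cp^{\alpha-1}q+q^\alpha
 \le(C+1)\bigl((1+p)(1+q)\bigr)^{\alpha^*/2}.
\]
(For $\alpha\le2$, both $p^{\alpha-1}q$ and $q^\alpha$ are at most
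$(pq)^{\alpha/2}$; for $\alpha>2$, both are at most
$p^{\alpha-1}(1+q)^{\alpha-1}$.) By independence $h(X_1,X_2)\in L^2$, so
$\hX\in L^2$. This recovers the agreement of Definitions \ref{D1}--\ref{D3} in
metric spaces \cite[Theorem 3.5]{Janson}. We do not use it below.
\end{remark}

\section{Independence and distance covariance}\label{S:ind}

\begin{theorem}[{\cite[Theorem 6.6]{Janson}; see also \cite{DMMST,Lyons}}]\label{TH}
Let $0<\alpha<2$, and let $X$ and $Y$ be random variables in separable Hilbert
spaces. Let $\DC(X,Y)$ be given either by one of Definitions \ref{D1}--\ref{D3},
under its moment condition, or by Definition~\ref{D4}, with no moment condition.
Then $X$ and $Y$ are independent if and only if\/ $\DC(X,Y)=0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{T1} it is enough to consider Definition~\ref{D4}. If $X$ and $Y$
are independent, then $\Delta=0$, so $\HDC(X,Y)=0$.

Conversely, suppose that $\HDC(X,Y)=0$. Fix $t\in\cH$ and $u\in\cH'$, and define
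for $r,s>0$ the probability measures
\[
 \mathrm d\gamma_r(\xi):=e^{\xi\cdot t/r-\norm t^2/(2r^2)}\dd\gamma(\xi),\qquad
 \mathrm d\gamma'_s(\eta):=e^{\eta\cdot u/s-\norm u^2/(2s^2)}\dd\gamma'(\eta).
\]
By \eqref{gauss}, applied to $t/r$ and $rx$,
\[
 \int f_x(r,\xi)\dd\gamma_r(\xi)=e^{\ii\ip{t,x}-r^2\norm x^2/2},
\]
and similarly for $g_y$. We integrate $\Delta=\E[f_Xg_Y]-\E f_X\E g_Y$ with
respect to these measures. Since $|f_x|=|g_y|=1$, Fubini's theorem gives
\begin{equation}\label{key}
 \iint\Delta(r,\xi,s,\eta)\dd\gamma_r(\xi)\dd\gamma'_s(\eta)
 =\Cov\Bigl(e^{\ii\ip{t,X}-r^2\norm X^2/2},\,
            e^{\ii\ip{u,Y}-s^2\norm Y^2/2}\Bigr).
\end{equation}
By \eqref{delta}, $\Delta=0$ a.e. Since $\gamma_r$ and $\gamma'_s$ have
densities with respect to $\gamma$ and $\gamma'$, the left-hand side of
\eqref{key} vanishes for Lebesgue-a.e.\ $(r,s)$. Let $(r,s)\to(0,0)$ through
such pairs. Dominated convergence on the right-hand side yields
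\begin{equation}\label{chf}
 \E e^{\ii\ip{t,X}+\ii\ip{u,Y}}=\E e^{\ii\ip{t,X}}\,\E e^{\ii\ip{u,Y}}.
\end{equation}

As $t$ and $u$ are arbitrary, the uniqueness theorem for characteristic
functions in $\mathbb R^n$ shows that any finite set of coordinates of $X$ is
independent of any finite set of coordinates of $Y$. The coordinates generate
the Borel $\sigma$-field of a separable Hilbert space, so $X$ and $Y$ are
independent.
\end{proof}

\begin{remark}
The density of $\gamma_r$ is the Cameron--Martin density of the shift by $t/r$.
Integration against such densities is a standard tool in Gaussian analysis,
where it is called the $S$-transform; see e.g.\ \cite{KLPSW}.
\end{remark}

\section{Beyond the moment conditions}\label{S:beyond}

The variables $\hX$ and $\hY$ make sense for every $(X,Y)$. Hence \eqref{d2}
defines a finite number as soon as $\hX\hY$ is integrable, and it turns out that
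nothing more is needed for \eqref{iff}. The truncation below is of the kind used
in \cite[Lemma B.1]{Janson} and \cite[Lemma 3.6]{Guella2}.

\begin{theorem}\label{T3}
Let $0<\alpha<2$, and let $X$ and $Y$ be random variables in separable Hilbert
spaces with $\E|\hX\hY|<\infty$. Then $\HDC(X,Y)=\frac14\E[\hX\hY]$.
In particular, $\E[\hX\hY]\ge0$, with equality exactly when $X$ and $Y$ are
independent.
\end{theorem}

\begin{proof}
Let $Z$ and $Z'$ be as in \eqref{Z}; their norms are finite by \eqref{l1a}. Let
$I_n$ and $I'_n$ be the indicators of $\{\norm Z\le n\}$ and
$\{\norm{Z'}\le n\}$, and define $F_n:=\E[I_nZ]$ pointwise. Since $|Z|\le4$, we
have $F_n\to2\Delta$ pointwise. The argument for \eqref{fubini} applies to
$I_nZ$ and $I'_kZ'$, whose norms are bounded. Together with dominated
convergence, it gives
\[
 \iint F_n\overline{F_k}\dd\rho\dd\rho'=\E[I_nI'_k\hX\hY]\to\E[\hX\hY]
 \qquad\text{as }n,k\to\infty .
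\]
Expanding $\norm{F_n-F_k}^2$ now shows that $(F_n)$ is a Cauchy sequence in
$L^2(\rho\times\rho')$. Its limit must be $2\Delta$, so
$4\HDC(X,Y)=\lim_n\norm{F_n}^2=\E[\hX\hY]$. The last assertion follows from
Theorem~\ref{TH}.
\end{proof}

\begin{remark}
Janson \cite[Problem 9.15]{Janson} asks whether \eqref{d2} exists and is finite
exactly when \eqref{d4} is finite, and whether the two values then coincide.
Theorem~\ref{T3} gives one implication and the equality. The other implication
fails for the independent variables in \cite[Example 8.7]{Janson}, for which
\eqref{d4} is $0$ while \eqref{d2} is undefined.
\end{remark}

\end{document}
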